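\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Stability of neural NARX models with small weights:\\
a proof by a single induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neural NARX (NNARX) model predicts its next output by applying a
feed-forward network to the current input and to a window of $N$ past samples.
For Lipschitz activations vanishing at zero, Bonassi, Farina and Scattolini
proved that the model is Input-to-State Stable (ISS) and Incrementally
Input-to-State Stable ($\delta$ISS) if the product of the layer gains is less
than $1/\sqrt N$. Their argument uses two quadratic Lyapunov computations and
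two general Lyapunov theorems. We obtain both conclusions, under the same
assumptions and for any depth and dimensions, from one short induction of
Halanay type. The proof needs no Lyapunov function and quotes no stability
theorem. It gives an exponential transient bound and linear gains directly.
\end{abstract}

\section{Introduction}
A model identified from data is of little use in simulation or control unless
it forgets its initial condition and reacts moderately to changes of its input.
These requirements are made precise by Input-to-State Stability
(ISS, \citealp{jiang}) and by its incremental version
($\delta$ISS, \citealp{angeli,bayer}).

For Neural Nonlinear AutoRegressive eXogenous (NNARX) models with Lipschitz
activations vanishing at zero, \citet[Theorems 4 and 8]{bfs} showed that one
inequality on the weights implies both properties. They solve a Lyapunov
equation for the linear part of the model and derive two dissipation
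inequalities. They then conclude by the Lyapunov theorems of \citet{jiang} and
\citet{bayer}.

The subject has since been developed in several directions. For networks with
one hidden layer, and in a slightly different realization,
\citet[Theorem 2 and Proposition 5]{damico} recover $\delta$ISS from a less
conservative matrix inequality. Their proof also combines a quadratic
dissipation inequality with a Lyapunov theorem.
\citet[Propositions 1 and 3]{scandella} give an ISS criterion with the same
threshold for general single-input single-output predictors, together with an
incremental counterpart. NNARX stability is also treated in the dissertation of
\citet{thesis}.

The purpose of this note is to give a simpler proof of the full result of
\citet{bfs}. The state is a window of $N$ blocks, so its norm is at most
$\sqrt N$ times that of its largest block. The network has gain less than
$1/\sqrt N$. Hence, apart from the effect of the inputs, the error entering the
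window is at most a fixed fraction of the largest error already there. An
induction turns this observation into an estimate that contains both ISS and
$\delta$ISS.

The ingredients are classical. Comparing a delayed maximum with a decaying
exponential goes back to \citet{halanay}, and is a standard technique for
difference equations \citep{sedaghat,liz}. With inputs, it underlies
Razumikhin-type ISS criteria \citep{liu,karafyllis}. Treating the biases as
constant inputs is an idea of \citet{bfs}, and deducing ISS from $\delta$ISS by
comparison with the zero solution is well known \citep{angeli}. Our
contribution is the observation that these elementary tools give the NNARX
theorem with no loss in the threshold. None of the results just cited is used
in the proof.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and for the matrix norm it
induces. We write $(v_1,\dots,v_N)$ for the column obtained by stacking the
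vectors $v_i$. A sequence $\mathbf u=\{u_0,u_1,\dots\}$ has norm
$\|\mathbf u\|_\infty=\sup_{k\ge0}\|u_k\|$. The comparison classes
$\mathcal{KL}$ and $\mathcal K_\infty$ have their usual meaning. We only need
that, for $C>0$ and $0<\lambda<1$, the function $(s,k)\mapsto C\lambda^k s$ is
in $\mathcal{KL}$ and the function $s\mapsto Cs$ is in $\mathcal K_\infty$.

\section{NNARX models}
We work with the model of \citet{bfs}, with input $u_k\in\mathbb R^m$ and
output $y_k\in\mathbb R^p$. The state $x_k=(z_{1,k},\dots,z_{N,k})$ consists of
the $N\ge1$ blocks $z_{i,k}=(y_{k-N+i},u_{k-N-1+i})$. Each step discards the
oldest block and appends a new one:
\begin{subequations}\label{eq:model}
\begin{equation}\label{eq:shift}
z_{i,k+1}=z_{i+1,k}\quad(1\le i<N),\qquad z_{N,k+1}=g(x_k,u_k,b).
\end{equation}
The new block holds the prediction of a network with $M$ layers, followed by
the current input:
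\begin{equation}\label{eq:net}
\begin{gathered}
g(x,u,b)=(U_0f_M+b_0,\;u),\\
f_0=x,\qquad f_i=\sigma_i(W_iu+U_if_{i-1}+b_i)\quad(1\le i\le M).
\end{gathered}
\end{equation}
\end{subequations}
Here $U_i$ and $W_i$ are fixed weight matrices, and $b=(b_0,\dots,b_M)$ collects
the biases. Each activation $\sigma_i$ has global Lipschitz constant
$L_{\sigma_i}$ and satisfies $\sigma_i(0)=0$. In particular, $g(0,0,0)=0$.

For fixed $(u,b)$, layer $i$ stretches distances by at most
$L_{\sigma_i}\|U_i\|$, the output layer stretches them by at most $\|U_0\|$, and
the second component of $g$ is constant. Thus $g$ is Lipschitz in $x$ with
constant
\[
K=\|U_0\|\prod_{i=1}^M L_{\sigma_i}\|U_i\|.
\]
As a function of the whole vector $(x,u,b)$, the map $g$ is built from finitely
many linear maps and activations. It therefore has some global Lipschitz
constant $c>0$, depending only on the weight matrices and on the
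$L_{\sigma_i}$. Changing first $x$ and then $(u,b)$ gives
\begin{equation}\label{eq:lip}
\|g(x,u,b)-g(\tilde x,\tilde u,\tilde b)\|
\le K\|x-\tilde x\|+c\big(\|u-\tilde u\|+\|b-\tilde b\|\big).
\end{equation}

\section{Stability properties}
The condition of \citet{bfs} reads
\begin{equation}\label{eq:cond}
\prod_{i=0}^M\|U_i\|<\frac1{\big(\prod_{i=1}^M L_{\sigma_i}\big)\sqrt N},
\qquad\text{that is,}\qquad K\sqrt N<1.
\end{equation}
Below, $x_k$ is the solution of \eqref{eq:model} with initial state $x_0$,
input $\mathbf u$ and bias $b$. Likewise, $\tilde x_k$ is the solution with
data $\tilde x_0$, $\tilde{\mathbf u}$ and $\tilde b$.

\subsection{Input-to-State Stability}
\begin{defn}[ISS]
Model \eqref{eq:model} is ISS if some $\beta\in\mathcal{KL}$ and
$\gamma_u,\gamma_b\in\mathcal K_\infty$ satisfy
\[
\|x_k\|\le\beta(\|x_0\|,k)+\gamma_u(\|\mathbf u\|_\infty)+\gamma_b(\|b\|)
\]
for all $x_0$, $\mathbf u$, $b$ and all $k\ge0$.
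\end{defn}

All the work is in the following comparison of two solutions.

\begin{lem}\label{lem:main}
Assume \eqref{eq:cond}, and fix $q\in(0,1)$ with $q\ge K\sqrt N$. For any two
solutions of \eqref{eq:model}, let
$d=\|\mathbf u-\tilde{\mathbf u}\|_\infty+\|b-\tilde b\|$. Then, for all
$k\ge0$,
\begin{equation}\label{eq:main}
\|x_k-\tilde x_k\|\le\sqrt N\,R_k,\qquad\text{where}\quad
R_k=q^{\frac kN-1}\|x_0-\tilde x_0\|+\frac{cd}{1-q}.
\end{equation}
\end{lem}

\begin{proof}
We may assume $d<\infty$. Put $e_j=z_{1,j}-\tilde z_{1,j}$, so that
$x_k-\tilde x_k=(e_k,\dots,e_{k+N-1})$ by \eqref{eq:shift}. We show by
induction that $\|e_j\|\le R_j$ for all $j\ge0$.

For $j<N$ we have $\|e_j\|\le\|x_0-\tilde x_0\|\le R_j$. Let $k\ge0$, and
suppose that the claim holds for $j<k+N$. Since $R_j$ is nonincreasing in $j$,
each of the $N$ blocks of $x_k-\tilde x_k$ has norm at most $R_k$. This gives
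\eqref{eq:main} at time $k$. By \eqref{eq:lip}, the next block
$e_{k+N}=g(x_k,u_k,b)-g(\tilde x_k,\tilde u_k,\tilde b)$ then satisfies
\[
\|e_{k+N}\|\le K\sqrt N\,R_k+cd\le qR_k+cd=R_{k+N}.\qedhere
\]
\end{proof}

The two terms of \eqref{eq:main} define the functions
\begin{equation}\label{eq:gains}
\beta(s,k)=\sqrt N\,q^{\frac kN-1}s,\qquad \gamma(s)=\frac{c\sqrt N}{1-q}\,s.
\end{equation}
They belong to $\mathcal{KL}$ and $\mathcal K_\infty$ respectively, and do not
depend on the biases.

\begin{thm}[{\citealp[Theorem 4]{bfs}}]\label{thm:iss}
Under condition \eqref{eq:cond}, model \eqref{eq:model} is ISS.
\end{thm}

\begin{proof}
Take $\tilde x_0=0$, $\tilde{\mathbf u}=0$ and $\tilde b=0$. Since
$g(0,0,0)=0$, we have $\tilde x_k=0$ for all $k$. Hence \eqref{eq:main} is the
ISS inequality, with $\beta$ and $\gamma_u=\gamma_b=\gamma$ as in
\eqref{eq:gains}.
\end{proof}

\subsection{Incremental Input-to-State Stability}
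\begin{defn}[$\delta$ISS]
Model \eqref{eq:model}, with a given bias $b=\tilde b$, is $\delta$ISS if some
$\beta\in\mathcal{KL}$ and $\gamma_u\in\mathcal K_\infty$ satisfy
\[
\|x_k-\tilde x_k\|\le\beta(\|x_0-\tilde x_0\|,k)
+\gamma_u(\|\mathbf u-\tilde{\mathbf u}\|_\infty)
\]
for all $x_0$, $\tilde x_0$, $\mathbf u$, $\tilde{\mathbf u}$ and all $k\ge0$.
\end{defn}

\begin{thm}[{\citealp[Theorem 8]{bfs}}]\label{thm:diss}
Under condition \eqref{eq:cond}, model \eqref{eq:model} is $\delta$ISS for
every bias $b$.
\end{thm}

\begin{proof}
For $\tilde b=b$, estimate \eqref{eq:main} is the $\delta$ISS inequality, with
$\beta$ and $\gamma_u=\gamma$ as in \eqref{eq:gains}.
\end{proof}

\subsection{Summary}
The whole proof consists of the Lipschitz bound \eqref{eq:lip}, which the
original argument also needs, and the induction in Lemma~\ref{lem:main}. This
induction replaces the following steps, common to the proofs of \citet{bfs} and
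\citet{damico}:
\begin{enumerate}
\item choosing a matrix that solves a Lyapunov equation or inequality;
\item expanding the increment of the associated quadratic form;
\item separating state and input terms by Young's inequality, and tuning its
free parameter;
\item invoking a Lyapunov theorem to pass from dissipation to a bound on the
solutions.
\end{enumerate}
Moreover, allowing the two biases to differ removes the need for a separate ISS
computation. This step-by-step comparison concerns those two papers; we have
not examined the proofs in \citet{thesis} or in the appendix of
\citet{scandella}.

\begin{rem}
Some control designs call for a Lyapunov function, and the same observation
supplies one. Assume \eqref{eq:cond}, take $q$ as in Lemma~\ref{lem:main} and
$\tilde b=b$, and set
$V_k=\max_{1\le i\le N}q^{(N-i)/N}\|z_{i,k}-\tilde z_{i,k}\|$. Then
\[
V_k\le\|x_k-\tilde x_k\|\le\sqrt N\,q^{\frac1N-1}V_k.
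\]
A shift multiplies the weight of each surviving block by $q^{1/N}$. Bounding
the new block by \eqref{eq:lip} and using $K\sqrt N\le q$, we obtain
$V_{k+1}\le q^{1/N}V_k+c\|u_k-\tilde u_k\|$.
\end{rem}

\section{Numerical examples}
Two examples, both of which can be checked by hand, illustrate the estimate and
its hypothesis.

The first is the model trained by \citet{bfs} on a \emph{pH} neutralization
process. It has $N=4$, $M=1$ and $\sigma_1=\tanh$, with reported norms
$\|U_0\|=0.453$ and $\|U_1\|=0.985$. These values give $K\sqrt N\approx0.892$,
so $q=0.9$ is admissible. Two simulations of this model with the same input
therefore satisfy
\[
\|x_k-\tilde x_k\|\le2\cdot0.9^{\frac k4-1}\|x_0-\tilde x_0\|.
\]

The second shows that passing to the largest block costs nothing in the
threshold. For any $N$, take $m=p=M=1$ and a single neuron with identity
activation, and let
\[
U_0=1,\qquad W_1=0,\qquad b=0,\qquad
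U_1=\tfrac1N\,[\,1\;\;0\;\;\cdots\;\;1\;\;0\,]\in\mathbb R^{1\times2N}.
\]
Here $K\sqrt N=1$, and the next output is the mean of the last $N$ outputs.
With zero input, the state whose blocks all equal $(s,0)$ is an equilibrium for
every $s\in\mathbb R$. The model is thus neither ISS nor $\delta$ISS. Over this
class of models, the inequality in \eqref{eq:cond} cannot even be made
non-strict.

\section{Conclusion}
For NNARX models with Lipschitz activations vanishing at zero, the condition
$K\sqrt N<1$ of \citet{bfs} yields ISS and $\delta$ISS through one induction on
the blocks that pass through the state. The argument covers every depth, window
length and number of inputs and outputs. It uses the network only through
\eqref{eq:lip} and $g(0,0,0)=0$, so it applies unchanged to any other
regression map with these two properties.

\end{document}
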